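\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\setv}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Merging convex uncertainty sets via supermajority vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
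Given $K$ dependent confidence intervals, majority vote yields an interval that is no longer than the longest input, and it at most doubles the error level. We ask what remains of this fact when the inputs are convex regions in $\real^d$ and the output must be convex too. The factor $2$ becomes $d+1$. The convex hull of the points voted for by more than a fraction $d/(d+1)$ of the inputs has miscoverage at most $(d+1)\alpha$. Our main result is that its size, under any measure, is at most $d+1$ times that of the largest input. This constant is sharp for $d\ge2$, and at any lower threshold there is no finite constant. Ellipsoids can be merged into an ellipsoid with a volume factor of $\sqrt{d+1}$, which is the right order. Among symmetric deterministic rules with convex output and bounded volume inflation, the procedure has exactly the best coverage guarantee. The dimension also limits what independence can do: for $d\ge19$, no rule turns any number of independent $95\%$ ellipsoids into a convex region of comparable volume with a guarantee above $95\%$.
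\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Uncertainty about a vector is usually reported as a convex set. Wald regions and many multivariate conformal sets are ellipsoids, and the HulC of \citet{hulc} returns a polytope. Convexity may also be imposed by the way a set is used. For example, simultaneous intervals for all linear contrasts depend on a confidence set only through its convex hull.

We study how to merge several convex uncertainty sets into one that is again convex. Let $\setc_1,\dots,\setc_K$, with $K\ge2$, be random compact convex subsets of $\real^d$ such that, for some $\alpha\in(0,1)$,
\begin{equation}\label{eq:coverage}
\pr(c\in\setc_k)\ge1-\alpha,\qquad k=1,\dots,K.
\end{equation}
The target $c$ may be fixed or random. Unless stated otherwise, the dependence between the sets is unknown, and only the sets themselves are observed.

\citet{gr} study the majority vote set $\setc^M$, made of the points that lie in more than half of the inputs. It has coverage $1-2\alpha$, and its measure is at most twice the average measure of the inputs. For intervals they prove more: $\setc^M$ is never longer than the longest input, and $1/2$ is the lowest voting threshold with this property. When $\setc^M$ has several components, they suggest reporting its convex hull. On the line this is harmless, since the two endpoints of the hull lie in a common input.

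In the plane it is not harmless. Cover each side of a triangle by a very thin ellipse. Every vertex gets two votes out of three, so the hull of $\setc^M$ contains the whole triangle, although the inputs have arbitrarily small area. The intersection of the inputs is convex and small, but it only has coverage $1-K\alpha$. This leaves the following question.
\begin{quote}
\emph{How much coverage must be given up to merge convex sets into a convex set that is not much larger than the inputs, and how large is the merged set?}
\end{quote}

Section~\ref{sec:vote} answers both parts. The best miscoverage guarantee for a symmetric deterministic rule is $\alpha K/\lceil K/(d+1)\rceil$, which tends to $(d+1)\alpha$ (Theorem~\ref{thm:optimal}). The smallest convex set with this guarantee is at most $d+1$ times as large as the largest input (Theorem~\ref{thm:size}). The same section treats ellipsoids and independent inputs. Section~\ref{sec:derand} applies the results to procedures based on data splitting. Proofs not given in the text are in Appendix~\ref{sec:proofs}.

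\section{The convex vote: definition, size and optimality}\label{sec:vote}

Voting over uncertainty sets was used in conformal prediction by \citet{cherubin} and \citet{solari}, and developed in general by \citet{gr}. \citet{qin} proved that voting is the only admissible symmetric deterministic way to merge sets of equal level. None of these works bounds the size of a convex output in dimension $d\ge2$.

The closest earlier work that we know of concerns faulty sensors. \citet{marzullo} merges intervals by taking the hull of the points missed by at most $f$ of them. \citet{chew} extend this to multidimensional sensors of special shapes, such as rectangles, under limits on $f/K$ that depend on the shape and the dimension. We allow arbitrary convex sets and arbitrary measures of size. Our condition $K>(d+1)f$ is also familiar from Byzantine vector consensus \citep{vaidya}, where it ensures that certain convex hulls have a common point. \citet{ms} give recent dimension-free results for Euclidean balls in that setting.

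Our main inequality belongs with the quantitative Helly-type and selection theorems \citep{bkp,dillon}. Those results concern different quantities and typically lose a factor $d^{\Theta(d)}$ in volume, whereas the loss here is linear in $d$. Its proof combines the centerpoint theorem of \citet{rado} with the fixed point theorem of \citet{kakutani}.

\subsection{The convex vote procedure}

For an integer $0\le f<K$, let
\begin{equation*}
\setv_f:=\Big\{s\in\real^d:\ \sum_{k=1}^K\ind\{s\notin\setc_k\}\le f\Big\}.
\end{equation*}
This is the thresholded vote of \citet{gr}, indexed by the number of inputs allowed to miss a point. It is a finite union of intersections of inputs, so it is compact. As in their work, Markov's inequality gives
\begin{equation}\label{eq:markov}
\pr(c\notin\setv_f)\le\frac{\alpha K}{f+1}.
\end{equation}
We define the \emph{convex vote set} as
\begin{equation}\label{eq:ch}
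\setc^H:=\conv\setv_{q-1}
=\conv\Big\{s:\ \frac1K\sum_{k=1}^K\ind\{s\in\setc_k\}>\frac d{d+1}\Big\},
\qquad q:=\Big\lceil\frac K{d+1}\Big\rceil .
\end{equation}
For $d=1$ it is the hull of $\setc^M$. By \eqref{eq:markov},
\begin{equation}\label{eq:cov_ch}
\pr(c\in\setc^H)\ge1-\alpha K/q\ge1-(d+1)\alpha .
\end{equation}
The value $f=q-1$ is the largest one with $K>(d+1)f$. The next example, which we use several times, shows why we stop there.

\begin{example}\label{ex:simplex}
Let $T$ be a simplex of volume one with vertices $v_1,\dots,v_{d+1}$. Given $\epsilon>0$, let $E_j$ be an ellipsoid of volume at most $\epsilon$ that contains the facet opposite to $v_j$. If $K\le(d+1)f$, we can form $K$ inputs using each $E_j$ at most $f$ times. Every vertex is then missed by at most $f$ inputs. Hence $\conv\setv_f\supseteq T$ is at least $1/\epsilon$ times as large as every input.
\end{example}

\subsection{How large is the convex vote set?}

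Suppose that $K>(d+1)f$. By Carath\'eodory's theorem, each point of $\conv\setv_f$ is a convex combination of $d+1$ points of $\setv_f$, so it is missed by at most $(d+1)f$ inputs. Integrating the number of votes against a Borel measure $\nu$ gives
\begin{equation}\label{eq:easy}
\nu(\conv\setv_f)\le\frac1{K-(d+1)f}\sum_{k=1}^K\nu(\setc_k).
\end{equation}
For $\setc^H$ the denominator is at most $d+1$, so this bound grows linearly with $K$. When $K=(d+1)f+1$, it is no better than the bound for the union of the inputs. Together with Example~\ref{ex:simplex}, this suggests that the worst-case size diverges as the threshold decreases to $d/(d+1)$. In fact it stays bounded up to and including that threshold.

\begin{theorem}\label{thm:size}
Let $\setc_1,\dots,\setc_K\subset\real^d$ be compact and convex, and let $K>(d+1)f$. Then, for every Borel measure $\nu$ on $\real^d$,
\begin{equation}\label{eq:size}
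\nu(\conv\setv_f)\le\frac K{K-df}\,\max_k\nu(\setc_k).
\end{equation}
In particular,
\begin{equation}\label{eq:size_ch}
\nu(\setc^H)\le(d+1)\max_k\nu(\setc_k).
\end{equation}
\end{theorem}

A volume factor of $d+1$ corresponds to a dilation by $(d+1)^{1/d}$. This is about $1.27$ for $d=10$, and it tends to one as $d$ grows.

To improve on \eqref{eq:easy}, we avoid paying for one of the $d+1$ points in Carath\'eodory's theorem. One vertex of the simplex can always be fixed at a point $o$ of our choice. The choice of $o$ induces a distribution $\mu_o$ for the other $d$ vertices. If $o$ is a centerpoint of $\mu_o$, then every input with enough $\mu_o$-mass contains $o$ automatically. This requirement on $o$ is circular, and a fixed point theorem meets it. The outcome is a version of the centerpoint theorem for size, which does not refer to the inputs at all.

\begin{lemma}\label{lem:center}
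Let $S\subset\real^d$ be finite, and let $\nu$ be a Borel probability measure on $P=\conv S$. There is a probability measure $\mu$ on $S$ such that every closed convex set $C$ with $\mu(S\setminus C)<1/(d+1)$ satisfies
\[
\nu(C)\ge1-d\,\mu(S\setminus C).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the measures $\mu_o$.} For $o\in P$ and $F=(s_1,\dots,s_d)\in S^d$, put $T(o,F)=\conv\{o,s_1,\dots,s_d\}$. For each fixed $o$, these sets cover $P$. Indeed, if $x\in P$ differs from $o$, the ray from $o$ through $x$ leaves $P$ at a point $y$ in a face of dimension at most $d-1$. By Carath\'eodory's theorem in that face, $y$ is a convex combination of $d$ points of $S$, and $x\in[o,y]$.

Fix $\eta>0$, and for $o,x\in P$ define
\[
p(F\mid o,x)=\frac{\big(\eta-\dist(x,T(o,F))\big)_+}{\sum_{F'\in S^d}\big(\eta-\dist(x,T(o,F'))\big)_+}.
\]
The denominator is at least $\eta$, and each distance is $1$-Lipschitz in $o$ and in $x$. Hence $p(F\mid\cdot,\cdot)$ is continuous on $P\times P$. Draw $X\sim\nu$, then $F\sim p(\cdot\mid o,X)$, and then one of the $d$ entries of $F$ uniformly at random. Let $\mu_o$ be the law of this entry. It is a probability measure on $S$ that depends continuously on $o$.

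\emph{Step 2: a fixed point.} The set of centerpoints of $\mu_o$ is
\[
Z(o)=\bigcap\Big\{\conv A:\ A\subseteq S,\ \mu_o(S\setminus A)<\frac1{d+1}\Big\}.
\]
It is a compact convex subset of $P$. Any $d+1$ of the sets $A$ have a common point by the union bound, so $Z(o)$ is nonempty by Helly's theorem.

The map $Z$ has a closed graph. To see this, let $o_n\to o$ and $z_n\to z$ with $z_n\in Z(o_n)$. If $\mu_o(S\setminus A)<1/(d+1)$, the same strict inequality holds at $o_n$ for large $n$. Then $z_n\in\conv A$ for large $n$, and so $z\in\conv A$.

Kakutani's theorem states that a set-valued map from a nonempty compact convex subset of $\real^d$ to itself, with nonempty convex values and a closed graph, has a fixed point. From now on, fix $o$ with $o\in Z(o)$.

\emph{Step 3: the bound up to $\eta$.} Let $C$ be convex with $\mu_o(S\setminus C)<1/(d+1)$. Taking $A=S\cap C$ shows that $o\in C$. In the experiment of Step 1, the expected number of entries of $F$ outside $C$ is $d\,\mu_o(S\setminus C)$. If there is no such entry, then $T(o,F)\subseteq C$, and therefore $\dist(X,C)<\eta$. Thus
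\begin{equation}\label{eq:eta}
\nu\{x:\dist(x,C)<\eta\}\ge1-d\,\mu_o(S\setminus C).
\end{equation}

\emph{Step 4: the limit.} Let $\mu^{(n)}$ be the measure obtained with $\eta=1/n$. Since $S$ is finite, a subsequence converges to a probability measure $\mu$. If $C$ is closed and convex with $\mu(S\setminus C)<1/(d+1)$, then \eqref{eq:eta} applies for all large $n$ in the subsequence. Its left side tends to $\nu(C)$ because $C$ is closed, and its right side tends to $1-d\,\mu(S\setminus C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Write $H=\conv\setv_f$. The claim is trivial if $\nu(H)=0$, and it follows from \eqref{eq:easy} if $\nu(H)=\infty$. Otherwise we restrict $\nu$ to $H$ and normalize it. It then suffices to prove $\max_k\nu(\setc_k)\ge1-df/K$ for every probability measure $\nu$ on $H$.

Suppose first that the inputs are polytopes. Then $\setv_f$ is a finite union of polytopes. Their vertices form a finite set $S\subseteq\setv_f$ with $\conv S=H$. Let $\mu$ be given by Lemma~\ref{lem:center}. Each point of $S$ is missed by at most $f$ inputs, so $\sum_k\mu(S\setminus\setc_k)\le f$. Hence some $k$ has
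\[
\mu(S\setminus\setc_k)\le f/K<1/(d+1),
\]
and the lemma gives $\nu(\setc_k)\ge1-df/K$.

In general, choose polytopes $\setc_k^{(n)}$ that decrease to $\setc_k$. Enlarging the inputs enlarges $\setv_f$, so $\nu$ is still carried by its hull. The previous case gives $\max_k\nu(\setc^{(n)}_k)\ge1-df/K$, and we let $n\to\infty$. Finally, $K>(d+1)f$ implies $K/(K-df)<d+1$, which gives \eqref{eq:size_ch}.
\end{proof}

For $d=1$ the constant can be replaced by one, as recalled in Section~\ref{sec:intro}. In every other dimension, \eqref{eq:size} is exact.

\begin{proposition}\label{prop:sharp}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] For all $K$ and $f$ with $K>(d+1)f$, there are inputs and a probability measure $\nu$ for which both sides of \eqref{eq:size} equal one.
\item[(ii)] There are $K=d+2$ simplices of positive volume with $\vol(\setc^H)=(\lfloor d/2\rfloor+1)\max_k\vol(\setc_k)$. For even $d$, this is equality in \eqref{eq:size} with Lebesgue measure.
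\end{enumerate}
\end{proposition}

Taking $K=(d+1)f+1$ and $f\to\infty$ in (i) shows that the constant $d+1$ in \eqref{eq:size_ch} cannot be lowered. If only Lebesgue measure is considered, (ii) shows that it can be lowered by at most a factor of two.

\begin{remark}[Very large inputs]
A point missed by at most $f$ inputs is missed by at most $f$ members of any subfamily. We may therefore apply Theorem~\ref{thm:size} to the $(d+1)f+1$ smallest inputs. For instance, $f=\lceil K/(2d+2)\rceil-1$ gives coverage $1-2(d+1)\alpha$ and a size of at most $d+1$ times the \emph{median} size of the inputs.
\end{remark}

\subsection{Merging ellipsoids into an ellipsoid}

If the inputs are ellipsoids, one may want an output of the same form. Let $\setc^L$ be the L\"owner ellipsoid of $\setc^H$, that is, the ellipsoid of least volume that contains it. When $\setc^H$ has empty interior, $\setc^L$ is taken within its affine hull and has volume zero. It inherits the coverage \eqref{eq:cov_ch}.

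Passing from a convex body to its L\"owner ellipsoid can multiply the volume by $d^{\Theta(d)}$, as it does for a simplex. That loss does not occur here, and the bound is even better than \eqref{eq:size_ch}.

\begin{theorem}\label{thm:ellipsoid}
If $\setc_1,\dots,\setc_K\subset\real^d$ are ellipsoids, then
\[
\vol(\setc^L)\le\sqrt{d+1}\,\max_k\vol(\setc_k).
\]
For every $d\ge2$, there are $d+2$ ellipsoids of positive volume with $\vol(\setc^L)\ge\sqrt{d/e}\,\max_k\vol(\setc_k)$.
\end{theorem}

The proof does not use Lemma~\ref{lem:center}. It relies on the duality between L\"owner ellipsoids and D-optimal designs \citep{titterington}. Take an optimal design on the vote set, and an input that misses little of its mass. Either that input retains a fair share of the determinant, or it misses a point that can be projected out at little cost. In the second case we continue, in one dimension fewer, with the inputs that contain this point.

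\subsection{Can another rule do better?}

Example~\ref{ex:simplex} only excludes lower voting thresholds, so we now consider general procedures. A \emph{convex rule} maps $K$ compact convex sets to a convex set. It may depend on $\alpha$. We call it \emph{volume-bounded} if its output always has volume at most $\Gamma\max_k\vol(\setc_k)$, where $\Gamma<\infty$ may depend arbitrarily on $K$, $d$ and $\alpha$. We call it \emph{symmetric} if it ignores the order of its inputs. Its \emph{worst-case miscoverage} is the supremum of the probability of missing $c$, over all targets and all joint laws that satisfy \eqref{eq:coverage}.

\begin{theorem}\label{thm:optimal}
Consider a deterministic symmetric convex rule, and let $q=\lceil K/(d+1)\rceil$.
\begin{enumerate}
\item[(i)] If the rule is volume-bounded, its worst-case miscoverage is at least $\min\{1,\alpha K/q\}$. This holds even if all inputs are known to be ellipsoids.
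\item[(ii)] If its worst-case miscoverage is at most $\alpha K/q<1$, then its output always contains $\setc^H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that, for some list of inputs, the output omits a point $s\in\setv_f$. Put $c=s$ and $p=\min\{1,\alpha K/f\}$, with $p=1$ if $f=0$. With probability $p$, present this list in a uniformly random order. Otherwise present $K$ copies of a ball around $s$. Each input misses $c$ with probability at most $pf/K\le\alpha$, while the rule misses $c$ with probability at least $p$.

For (i), use Example~\ref{ex:simplex} with $f=q$ and $\Gamma\epsilon<1$. The output is convex and has volume less than one, so it omits a vertex of $T$. That vertex lies in $\setv_q$.

For (ii), omitting a point of $\setv_{q-1}$ would give $p>\alpha K/q$. The output therefore contains $\setv_{q-1}$, and hence its hull.
\end{proof}

The first paragraph of this proof is a simple form of the admissibility of voting \citep{qin}. By part (i), the guarantee \eqref{eq:cov_ch} is optimal for every $K$, $d$ and $\alpha$. By part (ii), the lower bounds on the size of $\setc^H$ apply to every symmetric deterministic convex rule with the same nontrivial guarantee. Symmetry and determinism are assumed in order to exclude rules that merge nothing, such as reporting $\setc_1$ or a randomly chosen input. The next result needs neither assumption.

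\subsection{Combining independent convex sets}

Let $c$ be fixed and the inputs independent. If $\alpha<1/2$, the miscoverage of $\setc^M$ decays exponentially in $K$, whatever the dimension \citep{gr}. For convex outputs, the critical level is $1/(d+1)$ instead.

Let $R_K(\alpha)$ be the infimum, over all volume-bounded convex rules, of the worst-case miscoverage with a fixed target and independent inputs. The rules may now be asymmetric and randomized. A randomized rule must be measurable and must satisfy its volume bound for every value of the random seed.

\begin{theorem}\label{thm:indep}
For every $K$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha<1/(d+1)$, then
\[
\frac{\alpha}{2(K+1)^d}\,e^{-KI}\le R_K(\alpha)\le e^{-KI},
\]
where
\[
I=\frac1{d+1}\log\frac1{(d+1)\alpha}+\frac d{d+1}\log\frac d{(d+1)(1-\alpha)}>0.
\]
The upper bound is achieved by $\setc^H$.
\item[(ii)] If $\alpha\ge1/(d+1)$, then $R_K(\alpha)\ge1/\lceil1/\alpha\rceil$.
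\end{enumerate}
Both lower bounds hold already for independent and identically distributed ellipsoids.
\end{theorem}

Take $\alpha=0.05$. For $d\le18$, the coverage of $\setc^H$ tends to one at the best possible exponential rate. For $d\ge19$, we have $R_K(0.05)=0.05$ for all $K$. No volume-bounded convex rule then has a better guarantee than the rule that keeps the first input and discards the others.

\subsection{When can the dimension be avoided?}

The factor $d+1$ comes from asking for three things together: a convex output, inputs of unrelated shapes, and control of the full $d$-dimensional volume. Relaxing any one of them removes the dependence on $d$.

\begin{proposition}\label{prop:avoid}
Let $\setc_1,\dots,\setc_K\subset\real^d$ be compact and convex.
\begin{enumerate}
\item[(i)] Let $K>2f$ and $o\in\setv_f$. For every Borel measure $\nu$, the star-shaped set $\bigcup_{s\in\setv_f}[o,s]$ has measure at most $\sum_k\nu(\setc_k)/(K-2f)$.
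\item[(ii)] If the inputs are balls of a common norm, with any centers and radii, then $\vol(\conv\setc^M)\le\max_k\vol(\setc_k)$.
\item[(iii)] Let $K>(j+1)f$. For every linear map $A:\real^d\to\real^j$ and every Borel measure $\nu$ on $\real^j$, we have $\nu(A\conv\setv_f)\le(j+1)\max_k\nu(A\setc_k)$.
\end{enumerate}
\end{proposition}

With $f=\lceil K/3\rceil-1$, the coverage is $1-3\alpha$ in every dimension. Part (i) then gives a star-shaped set of at most three times the average size. Part (iii) gives a convex set whose area, in every planar projection, is at most three times that of the largest projected input.

\section{Derandomizing multivariate procedures}\label{sec:derand}

Suppose that a procedure based on a random data split returns a convex region of level $1-\alpha$. Repeating it with independent splits produces regions $\setc_1,\setc_2,\dots$ whose miscoverage indicators are exchangeable. \citet{gr} observed that one may monitor the vote in this setting and stop when it looks stable. Their argument uses the exchangeable Markov inequality \citep{rm}: if $\phi_1,\phi_2,\dots\ge0$ are exchangeable and $t>0$, then
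\[
\pr\Big(\exists K\ge1:\ \frac1K\sum_{k=1}^K\phi_k\ge t\Big)\le\frac{\Ev[\phi_1]}t .
\]
Let $\setc^H(1{:}K)$ denote the convex vote of the first $K$ regions. Taking $\phi_k=\ind\{c\notin\setc_k\}$ and $t=1/(d+1)$, and applying Theorems~\ref{thm:size} and~\ref{thm:ellipsoid}, gives the following.

\begin{corollary}
In this setting,
\[
\pr\big(\forall K\ge1:\ c\in\setc^H(1{:}K)\big)\ge1-(d+1)\alpha .
\]
If every split of the observed data gives a region of volume at most $W$, then $\setc^H(1{:}K)$ has volume at most $(d+1)W$ for all $K$. If the regions are also ellipsoids, its L\"owner ellipsoid has volume at most $\sqrt{d+1}\,W$.
\end{corollary}

Removing the effect of the split requires a large $K$, which is where the elementary bound \eqref{eq:easy} fails. To obtain a final level of $1-\alpha$, one runs each split at level $1-\alpha/(d+1)$. Under light tails this correction is mild. A ball of radius $\sqrt d+\sqrt{2\log((d+1)/\alpha)}$ covers a standard Gaussian vector at the corrected level, so for fixed $\alpha$ the radius grows by a factor $1+O(\sqrt{\log d/d})$.

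\section{Summary}

The factor two in the guarantee for merging intervals is the one-dimensional case of a factor $d+1$ for merging convex sets. Voting at threshold $d/(d+1)$ and taking the hull attains this factor, and no symmetric deterministic volume-bounded convex rule improves on it. The merged set is at most $d+1$ times as large as the largest input, and this is sharp over all measures when $d\ge2$. For independent inputs, the same procedure has the optimal error exponent whenever the error can be driven to zero.

Two constants are determined only up to a bounded factor. For Lebesgue measure alone, the best constant in \eqref{eq:size_ch} lies between $\lfloor d/2\rfloor+1$ and $d+1$. For ellipsoids, it lies between $\sqrt{d/e}$ and $\sqrt{d+1}$. We have also not addressed computation. The support function of $\setc^H$ can be evaluated by solving $\binom K{q-1}$ convex programs, and it would be useful to have a polynomial-time outer approximation with similar guarantees.

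\appendix
\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Index the inputs by the integers modulo $K$. Choose $K$ pairwise disjoint closed caps $\{x:\|x\|=1,\ \langle x,z_i\rangle\ge t\}$, where $\|z_i\|=1$ and $0<t<1$. On the rim of the $i$-th cap, choose affinely independent points $s_{i,1},\dots,s_{i,d}$, and let $x_i$ be their average. All the other chosen points satisfy $\langle x,z_i\rangle<t$. Hence $x_i$ lies in the hull of a set of chosen points if and only if that set includes all of $s_{i,1},\dots,s_{i,d}$.

Define
\[
\setc_k=\conv\big\{s_{i,j}:\ k\notin\{i+(j-1)f+1,\dots,i+jf\}\big\},
\]
and let $\nu$ be uniform on $x_1,\dots,x_K$. Every $s_{i,j}$ belongs to $\setv_f$, so $\nu(\conv\setv_f)=1$. Moreover, $x_i\notin\setc_k$ exactly when $k\in\{i+1,\dots,i+df\}$. Thus $\nu(\setc_k)=(K-df)/K$ for every $k$.

(ii) Let $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Take regular simplices $T_1\subset\real^a\times\{0\}$ and $T_2\subset\{0\}\times\real^b$, of dimensions $a$ and $b$, both centered at the origin. The polytope $P=\conv(T_1\cup T_2)$ has $d+2$ vertices. It is divided into $(a+1)(b+1)$ congruent simplices $\conv(\{0\}\cup G_1\cup G_2)$, where $G_i$ is a facet of $T_i$.

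Let the inputs be the $d+2$ simplices spanned by all the vertices but one. Omitting a vertex of $T_1$ leaves a simplex $\conv(G_1\cup T_2)$. It consists of $b+1$ of the pieces, so its volume is $\vol(P)/(a+1)$. Likewise, omitting a vertex of $T_2$ leaves volume $\vol(P)/(b+1)$. Here $q=2$, and $\setv_1$ lies in $P$ and contains all its vertices. Therefore $\setc^H=P$, and the ratio is $a+1$. For even $d$, this equals $(d+2)/2=K/(K-d)$.
\end{proof}

Theorem~\ref{thm:ellipsoid} rests on a lemma about D-optimal designs. Given a finite family of vectors $(u_s)_{s\in S}$ in $\real^r$ and a subset $A\subseteq S$, define
\[
\Delta(A)=\max\Big\{\det\sum_{s\in A}w_su_su_s^\top:\ w_s\ge0,\ \sum_{s\in A}w_s=r\Big\},\qquad\Delta(\varnothing)=0.
\]

\begin{lemma}\label{lem:design}
Let $S_1,\dots,S_K\subseteq S$, and suppose that each $s\in S$ is missed by at most $f$ of these sets. If $K>rf$, then $\Delta(S)\le r\max_k\Delta(S_k)$.
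\end{lemma}

\begin{proof}
We use induction on $r$. If $r=1$, then $\Delta(S)=\max_su_s^2$, and a maximizer lies in some $S_k$ because $K>f$.

Let $r\ge2$ and $\Delta(S)>0$, and let $w$ attain $\Delta(S)$. An invertible linear map multiplies all values of $\Delta$ by the same constant. We may therefore assume that $\sum_sw_su_su_s^\top=I_r$, so that $\Delta(S)=1$. At $w$, the partial derivative of the log-determinant with respect to $w_s$ is $\|u_s\|^2$. By optimality these derivatives are equal on the support of $w$, and $\sum_sw_s\|u_s\|^2=r=\sum_sw_s$. Hence $\|u_s\|=1$ whenever $w_s>0$, as in \citet{kw}.

Since $\sum_k\sum_{s\notin S_k}w_s\le rf<K$, we can fix $k$ such that
\[
m:=\sum_{s\notin S_k}w_s<1 .
\]
If $m=0$, then $\Delta(S_k)=1$ and we are done, so assume $m>0$. The matrix $D=\sum_{s\notin S_k}w_su_su_s^\top$ has eigenvalues $\lambda_1,\dots,\lambda_r\ge0$ with sum $m$. Put
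\[
p_0=\det(I_r-D)=\prod_i(1-\lambda_i),\qquad p_1=p_0\sum_i\frac{\lambda_i}{1-\lambda_i}.
\]
These are the probabilities that a sum of independent Bernoulli variables with means $\lambda_i$ equals $0$ and $1$, respectively. That sum has mean $m$, so $m\ge p_1+2(1-p_0-p_1)$. It follows that
\begin{equation}\label{eq:p0p1}
(1+m)p_0+p_1\ge2-m-(1-m)p_0\ge1 .
\end{equation}
We bound the two terms on the left separately.

\emph{The first term.} The weights on $S_k$ have total $r-m$ and give the matrix $I_r-D$. Rescaling them to have total $r$ yields
\begin{equation}\label{eq:delete}
\Delta(S_k)\ge(1-m/r)^{-r}p_0\ge e^mp_0\ge(1+m)p_0 .
\end{equation}

\emph{The second term.} For a symmetric matrix $M$ and a unit vector $u$, let $M|_{u^\perp}$ be the compression of $M$ to $u^\perp$. In an orthonormal basis that contains $u$, cofactor expansion gives
\begin{equation}\label{eq:cofactor}
\det(M+uu^\top)=\det M+\det(M|_{u^\perp}).
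\end{equation}
If $M$ is invertible, Cramer's rule also gives $\det(M|_{u^\perp})=\det(M)\,u^\top M^{-1}u$. Summing over the $s\notin S_k$ with $w_s>0$, we obtain
\[
\sum_s w_s\det\big((I_r-D)|_{u_s^\perp}\big)=p_0\operatorname{tr}\big(D(I_r-D)^{-1}\big)=p_1 .
\]
So there is an index $o$ with $\|u_o\|=1$ and $\det((I_r-D)|_{u_o^\perp})\ge p_1/m$.

Project all the vectors onto $u_o^\perp$, and let $\Delta'$ be the corresponding function in dimension $r-1$. Use the weights on $S_k$, rescaled to have total $r-1$. By Bernoulli's inequality,
\begin{equation}\label{eq:contract}
\Delta'(S)\ge\Big(\frac{r-1}{r-m}\Big)^{r-1}\frac{p_1}m
\ge\Big(1-\frac{(r-1)(1-m)}{r-m}\Big)\frac{p_1}m\ge p_1 .
\end{equation}
At least $K-f>(r-1)f$ of the sets $S_l$ contain $o$, and each $s\in S$ is missed by at most $f$ of them. By the induction hypothesis, one of them satisfies
\[
\Delta'(S)\le(r-1)\Delta'(S_l).
\]
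Take optimal weights for $\Delta'(S_l)$ and add weight one at $o\in S_l$. The total weight is now $r$, and \eqref{eq:cofactor} shows that $\Delta(S_l)\ge\Delta'(S_l)$. Combining this with \eqref{eq:p0p1}, \eqref{eq:delete} and \eqref{eq:contract},
\[
\Delta(S)=1\le\Delta(S_k)+(r-1)\Delta(S_l),
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipsoid}]
Put $r=d+1$ and $u_s=(s,1)\in\real^r$ for $s\in\real^d$. We use the following duality \citep{titterington}. If a compact set $A$ affinely spans $\real^d$, its L\"owner ellipsoid has volume $\omega_dd^{d/2}\max_\xi\sqrt{\det\operatorname{Cov}(\xi)}$. Here $\omega_d$ is the volume of the unit ball, and $\xi$ ranges over the finitely supported probability measures on $A$. Since $\det\operatorname{Cov}(\xi)=\det\int u_su_s^\top d\xi(s)$, this volume equals
\[
\kappa_d\max\big\{\sqrt{\Delta(S)}:\ S\subseteq A\text{ finite}\big\}
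\]
for a constant $\kappa_d>0$. If $A$ does not span, both quantities vanish.

The sets $\setc^H$ and $\setv_{q-1}$ have the same L\"owner ellipsoid. Choose a finite $S\subseteq\setv_{q-1}$ with $\vol(\setc^L)=\kappa_d\sqrt{\Delta(S)}$, and put $S_k=S\cap\setc_k$. The ellipsoid $\setc_k$ contains $S_k$, so $\kappa_d\sqrt{\Delta(S_k)}\le\vol(\setc_k)$. Lemma~\ref{lem:design} with $f=q-1$ now gives the upper bound.

For the lower bound, let $S$ be the $r+1$ vertices in the proof of Proposition~\ref{prop:sharp}(ii). Let $\setc_k$ be the L\"owner ellipsoid of the simplex that omits the $k$-th vertex, so that $S\subseteq\setv_1$. Let $\delta_k$ be the absolute determinant of the $r$ vectors $u_s$ of that simplex, which is proportional to its volume. Weights $w$ on these vectors give the determinant $\delta_k^2\prod_sw_s$, whose maximum is $\delta_k^2$. Hence $\vol(\setc_k)=\kappa_d\delta_k$. Equal weights on $S$ and the Cauchy--Binet formula give
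\[
\Delta(S)\ge\Big(\frac r{r+1}\Big)^r\sum_k\delta_k^2
\ge\frac1e\Big(a+1+\frac{(a+1)^2}{b+1}\Big)\max_k\delta_k^2 .
\]
The last bracket equals $d+2$ if $b=a$, and it is at least $2a+1=d$ if $b=a+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Write $r=d+1$. The rule $\setc^H$ is volume-bounded by Theorem~\ref{thm:size}. It misses $c$ only if at least $K/r$ inputs do. These are independent events of probability at most $\alpha$. If $\alpha<1/r$, the relative entropy form of the Chernoff bound \citep[Theorem~1]{hoeffding} shows that this has probability at most $e^{-KI}$.

For the lower bounds, fix a volume-bounded convex rule and $\eta\in(0,1)$. Take $T$ and $E_1,\dots,E_r$ from Example~\ref{ex:simplex}, with $\Gamma\epsilon\le\eta$. Whenever all the inputs are among these ellipsoids, the output has volume at most $\eta$. In particular, it omits a vertex of $T$.

(i) Let $\beta=(1-\alpha)/d$, so that $\beta>\alpha$. Under the law $\pr_j$, the target is $v_j$ and the inputs are independent. Each equals $E_j$ with probability $\alpha$, and each other $E_i$ with probability $\beta$. Since $v_j\in E_i$ for $i\ne j$, condition \eqref{eq:coverage} holds.

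Call a sequence in $\{1,\dots,r\}^K$ balanced if no symbol occurs more than $q$ times. There are at most $(K+1)^d$ vectors of counts, and the multinomial coefficient is largest when the counts differ by at most one. Hence at least $r^K(K+1)^{-d}$ sequences are balanced. Since $q\le K/r+1$, each of them has probability at least $\beta^K(\alpha/\beta)^{K/r+1}$ under every $\pr_j$. For every sequence and every value of the seed, some $v_j$ is omitted. Therefore
\[
\frac1r\sum_{j=1}^r\pr_j(v_j\text{ is omitted})
\ge\frac\alpha{r\beta}\,(K+1)^{-d}\big(r\,\alpha^{1/r}\beta^{d/r}\big)^K .
\]
Finally, $r\alpha^{1/r}\beta^{d/r}=e^{-I}$ and $r\beta\le2$.

(ii) Let $m=\lceil1/\alpha\rceil$, so that $2\le m\le r$. Draw the inputs independently and uniformly from $E_1,\dots,E_m$. Let $G=\conv\{v_m,\dots,v_r\}$. Each of $v_1,\dots,v_{m-1}$, and each point of $G$, lies in at least $m-1$ of these $m$ ellipsoids. All these points are thus targets that satisfy \eqref{eq:coverage} under the same law of the inputs.

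Let $\pi$ put mass $1/m$ on each of $v_1,\dots,v_{m-1}$, and spread mass $1/m$ uniformly over $G$. Consider any possible output $C$. If $C$ omits one of $v_1,\dots,v_{m-1}$, then $\pi(\real^d\setminus C)\ge1/m$. Otherwise, $C$ contains the hull of these $m-1$ points and $C\cap G$. This hull is an iterated pyramid over $C\cap G$, with the same apexes as $T$ has over $G$. Its volume therefore equals the fraction of $G$ covered by $C$, so that fraction is at most $\eta$.

In both cases $\pi(\real^d\setminus C)\ge(1-\eta)/m$. Averaging over the inputs and the seed, and applying Fubini's theorem, we find a fixed target that is missed with probability at least $(1-\eta)/m$. Letting $\eta\to0$ proves the claim.
\end{proof}

\end{document}
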